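# False Convergence of Sequential Semidefinite Programming in Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust control design leads to programs in which linear matrix inequalities (LMIs) are coupled by an equation $XY=I$ between symmetric $m\times m$ matrices, $m\ge2$. We ask which points sequential semidefinite programming (SSDP) can reach when it linearizes this equation as it stands. The answer is a conservation law. While $XY$ remains invertible and nonderogatory, the algebra it generates does not change, and $(X,Y)$ stays in a subspace of dimension $2m$ fixed by the initial guess. For every LMI system, almost every linear objective and almost every initial guess, no such run approaches a Kuhn–Tucker point. Near a solution where the LMIs define a smooth value function and second order sufficiency holds, SSDP with exact Hessians and unit steps converges quadratically, from almost every start, to a feasible point which is not stationary. For definite or balanced signature, the limits locally fill a hypersurface. For the indefinite scalings of robust control, we give a bilinear symmetrization of the constraint which removes the defect.

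**Key words:** Sequential semidefinite programming, robust control design, redundant constraints, nonstationary limit points, symmetrization.

## 1 Introduction

Several design problems of robust control reduce to a program

$$
(D)\qquad\begin{array}{ll}\text{minimize}& d^Tx\\ \text{subject to}&\mathcal A(x)\preceq0,\\ &\mathcal B(X,Y):=XY-I=0.\end{array}
$$

Here $x=(X,Y,\xi)$, the matrices $X,Y$ are symmetric of size $m\ge2$, the vector $\xi$ collects the other variables, and $\mathcal A$ is affine with symmetric values. Fares, Noll and Apkarian [8] introduced SSDP with this program as their main application. Each step minimizes a quadratic model subject to the LMIs and to the linearized equation

$$X\,\Delta Y+\Delta X\,Y=I-XY. \tag{1}$$

**Example 1.** In robust and robust gain-scheduling design with full block scalings,

$$X=\begin{pmatrix}Q&S\\S^T&R\end{pmatrix},\qquad Y=\begin{pmatrix}\tilde Q&\tilde S\\ \tilde S^T&\tilde R\end{pmatrix},\qquad Q\prec0\prec R, \tag{2}$$

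are the primal and dual scalings of the uncertainty [8, Sections 2–4]. For a square uncertainty block, $X$ has *balanced* signature $(m/2,m/2)$. □

**Example 2.** In static output feedback design, $X$ and $Y$ are a positive definite Lyapunov matrix and its inverse [8, Example 3]. □

The convergence theorems for SSDP in [8, 6, 12] need the derivative of the equality constraint to be onto. This fails at every feasible point of $(D)$, where the $m^2$ equations have rank $m(m+1)/2$. (The full rank found in [8, Section 4] is the rank for nonsymmetric increments.) The redundancy looks harmless, since $XY=I$ defines a smooth manifold and (1) is solvable whenever $X$ is invertible. We therefore ask: *which points can be reached by steps satisfying (1)?*

**Example 3.** Let $X=\operatorname{diag}(x_i)$ and $Y=\operatorname{diag}(y_i)$. For $i\ne j$, the entries $(i,j)$ and $(j,i)$ of (1) read

$$x_i\Delta Y_{ij}+y_j\Delta X_{ij}=0,\qquad x_j\Delta Y_{ij}+y_i\Delta X_{ij}=0.$$

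If the products $x_iy_i$ are distinct, the step is diagonal, whatever the objective and the LMIs may be. □

We show that this example is typical.

- While $XY$ is invertible and nonderogatory, the pair $(X,Y)$ is confined to a fixed subspace of dimension $2m$, out of $m(m+1)$. The proviso holds for generic steps. For almost every objective and start, the subspace misses all Kuhn–Tucker points.
- Suppose the value function of the LMIs is smooth near a solution satisfying second order sufficiency. Then SSDP with exact Hessians and unit steps converges quadratically to a nonstationary point from almost every nearby start. The least squares Kuhn–Tucker residual nevertheless tends to zero.
- In that setting, and for the signatures of Examples 1 and 2, exactly one of the $m(m+1)/2$ stationarity conditions survives in the limit.
- Symmetrizing the constraint is regarded in [8, Section 4] as typically impossible for indefinite scalings. We show that it is always possible for scalings of the form (2).

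Earlier failures of Newton type methods concern particular examples, vanishing step lengths, or slow convergence to the correct point [21, 5, 11, 17, 7]. To our knowledge, neither the conservation law nor its consequences have been observed before.

Section 2 proves the conservation law. Sections 3 and 4 draw the global and local consequences, and Section 5 gives the symmetrization. Section 6 compares the results with earlier work, and Section 7 solves a design example with a nonsmooth value function. All statements concern exact arithmetic, and "almost every" refers to Lebesgue measure.

## 2 A Conservation Law

Let $\mathbb S$ be the space of real symmetric $m\times m$ matrices, of dimension $N=m(m+1)/2$. We use the Frobenius norm and scalar product, and write $z=(X,Y)$.

A matrix $M$ is *nonderogatory* if $I,M,\dots,M^{m-1}$ are linearly independent, as happens when its eigenvalues are distinct. The matrices commuting with $M$ then form the algebra $\mathbb R[M]$ of polynomials in $M$. This algebra contains the inverses of its invertible elements.

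**Definition.** The pair $z\in\mathbb S^2$ is *cyclic* if $M=XY$ is invertible and nonderogatory. We then put

$$\mathfrak a(z)=\mathbb R[M],\qquad V(z)=\mathfrak a(z)X,\qquad F(z)=\mathfrak a(z)X\times X^{-1}\mathfrak a(z),$$

and call $F(z)$ the *flat* of $z$. A *run* is a finite or infinite sequence $z_{k+1}=z_k+\alpha_k\Delta z_k$, where $0<\alpha_k\le1$ and $\Delta z_k\in\mathbb S^2$ solves (1) at $z_k$. A run is *cyclic* if all its terms are. □

The matrices $M^jX$ and $X^{-1}M^j$ are symmetric. Hence $F(z)$ is a subspace of $\mathbb S^2$ of dimension $2m$. It contains $z$, and

$$X'Y'\in\mathfrak a(z)\quad\text{for all }(X',Y')\in F(z). \tag{3}$$

The cyclic pairs are those with $\chi(z)\ne0$, where the polynomial $\chi$ is $\det M$ times the Gram determinant of $I,\dots,M^{m-1}$. They form an open set of full measure.

Our first lemma is a close relative of the Taussky–Zassenhaus theorem on matrices which transform $M$ into $M^T$ [20].

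**Lemma 1.** *Let $z$ be cyclic and $C\in\mathfrak a(z)$. The symmetric solutions of $X\Delta Y+\Delta XY=C$ are exactly*

$$\Delta X=UX,\qquad \Delta Y=X^{-1}(C-UM),\qquad U\in\mathfrak a(z). \tag{4}$$

*In particular they lie in $F(z)$, and $\mathcal B'(z):\mathbb S^2\to\mathbb R^{m\times m}$ is onto.*

**Proof.** The pairs (4) are symmetric solutions. By linearity it suffices to prove the converse for $C=0$. In that case $\Delta Y=-X^{-1}\Delta XY$ is symmetric, so

$$X^{-1}\Delta X\,Y=Y\Delta X\,X^{-1}.$$

Put $U=\Delta XX^{-1}$ and multiply on the left by $X$. We obtain $UM=MU$, hence $U\in\mathfrak a(z)$. The kernel of $\mathcal B'(z)$ therefore has dimension $m$, and the rank is $2N-m=m^2$. □

**Theorem 2.** *Let $z_0$ be cyclic. Every cyclic pair in $F(z_0)$ has the same $\mathfrak a$, $V$ and $F$ as $z_0$. Every cyclic run from $z_0$ stays in $F(z_0)$, and for all $W\in\mathbb S$ and all $k$,*

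$$\|X_k-W\|\ \ge\ \frac{\|WY_0X_0-X_0Y_0W\|}{2\,\|X_0Y_0-I\|}. \tag{5}$$

**Proof.** Write $\mathfrak a=\mathfrak a(z_0)$, and let $z=(AX_0,X_0^{-1}B)$ be cyclic, with $A,B\in\mathfrak a$. Then $\mathfrak a(z)=\mathbb R[AB]\subset\mathfrak a$, and equality holds because both have dimension $m$. Since $A$ is invertible, $\mathfrak aA=A^{-1}\mathfrak a=\mathfrak a$. Thus $V(z)=V(z_0)$ and $F(z)=F(z_0)$. The claim about runs follows by induction from Lemma 1 with $C=I-M$.

Let $E=X_0Y_0-I$. The linear map

$$W\mapsto WY_0X_0-X_0Y_0W=WE^T-EW$$

has norm at most $2\|E\|$ and vanishes on $\mathfrak aX_0$. Applying it to $W-X_k$ gives (5). □

**Remarks.** 1) If $X_0Y_0$ has distinct eigenvalues, the theorem says that the eigenvectors of $X_kY_k$ never move along a cyclic run.

2) Scaling the right hand side of (1) does not help, nor does a second order correction with the same Jacobian. By (3), both are instances of Lemma 1.

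3) Let $z_0=(W,W^{-1})+t(H_1,H_2)$ with $t>0$ small and $(H_1,H_2)$ generic. The bound in (5) equals

$$t\,\frac{\|WH_2H_1-H_1H_2W\|}{2\,\|H_1W^{-1}+WH_2\|}+O(t^2).$$

So the distance to $W$ never falls below a fixed fraction of the initial error. □

## 3 Global Behavior of SSDP

A run can leave its flat only by landing exactly on the set $\chi=0$. This is possible: a unit step with $\Delta X=0$ produces $XY=I$. The next lemma shows that it is exceptional, whatever the LMIs and the objective.

**Lemma 3.** *(a) Let $z_0$ be cyclic. Suppose each $\alpha_k$ is random and has no atoms, conditionally on the past and on $\Delta z_k$. Then the run is cyclic with probability one.*

*(b) The same conclusion holds from a cyclic $z_0$ if the $\alpha_k$ belong to a fixed countable set and each $\Delta z_k$ has, conditionally on the past, a density on the solution space of (1).*

*(c) Let a state $s\in\mathbb R^p$, having $z$ among its components, be updated by $s_{k+1}=s_k+\alpha_k\Psi(s_k)$, where $\Psi$ is semialgebraic and its $z$-component solves (1). There is a finite set $\mathcal E$, depending only on $\Psi$, with the following property. If the $\alpha_k$ are chosen by any rule from a fixed countable set disjoint from $\mathcal E$, then the run is cyclic for almost every $s_0$.*

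**Proof.** (a) If $z_k$ is cyclic, the polynomial $\alpha\mapsto\chi(z_k+\alpha\Delta z_k)$ is nonzero at $0$. It therefore has finitely many roots.

(b) Fix a cyclic $z$ and $\alpha>0$. For the solution (4) of (1) with $U=tI$, the new product is

$$(1+\alpha t)\big(\alpha I+(1-\alpha-\alpha t)M\big).$$

It is invertible and nonderogatory for large $t$. Hence $\chi(z+\alpha\Delta z)$ is a nonzero polynomial on the solution space, and its zeros form a null set. Take the union over the permitted $\alpha$.

(c) Extend $\Psi$ by zero where it is undefined. Being semialgebraic, it is $C^1$ on an open semialgebraic set $O$ of full measure [4]. Put

$$Z_\alpha=\{s\in O:\det(I+\alpha\Psi'(s))=0\}.$$

Let $\mathcal E$ be the set of $\alpha$ for which $Z_\alpha$ has interior points, or equivalently positive measure. Each $s$ lies in at most $p$ of the sets $Z_\alpha$, so $\mathcal E$ is null by Fubini's theorem. It is also semialgebraic, hence finite.

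For $\alpha\notin\mathcal E$, the map $s\mapsto s+\alpha\Psi(s)$ is a local diffeomorphism off a null set, so preimages of null sets are null. Apply this to the set $\chi=0$ and to the countably many finite compositions of the permitted maps. □

Case (a) allows step lengths tending to $1$ as fast as we please. Case (b) allows unit steps, with the reduced subproblem solved up to an arbitrarily small random error. Case (c) is the primal-dual update of [8, Section 4], provided the convexification and the choice of subproblem solution are semialgebraic. A similar use of generic step lengths appears in work on saddle point avoidance [19].

We now eliminate $\xi$ by introducing

$$\varphi(z)=\inf\{d^Tx:\ x=(z,\xi),\ \mathcal A(x)\preceq0\},\qquad g(X)=\varphi(X,X^{-1}).$$

Program $(D)$ amounts to minimizing $g$.

**Theorem 4.** *Let $\Sigma\subset\mathbb S$ be a set of invertible matrices covered by countably many smooth manifolds of dimension less than $m(m-1)/2$. For almost every $z_0$, no cyclic run from $z_0$ has $X_k$ reaching or accumulating at a point of $\Sigma$. This applies in particular*

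1. *for every $\mathcal A$ and $d$, to the strict local minimizers of $g$;*
2. *for every $\mathcal A$ and almost every $d$, to the $X$-components of all local minimizers and all Kuhn–Tucker points of $(D)$.*

**Proof.** By Theorem 2 it suffices to show that $V(z)\cap\Sigma=\emptyset$ for almost every cyclic $z$. Suppose $W\in V(z)\cap\Sigma$. Then $P=MW$ is symmetric, and $X=p(M)W$ for a polynomial $p$ of degree less than $m$. The formulas

$$M=PW^{-1},\qquad X=p(M)W,\qquad Y=X^{-1}M$$

express $z$ as a smooth function of $(W,P,p)$. These triples lie in countably many manifolds of dimension less than $m(m-1)/2+N+m=2N$. Their image in $\mathbb S^2$ is therefore null.

The strict local minimizers of any function on $\mathbb S$ are countable, which gives 1.

For 2, partition the semialgebraic feasible set of $(D)$ into finitely many smooth manifolds [4]. A local minimizer is a critical point of $d^Tx$ on its manifold. So is a Kuhn–Tucker point with LMI multiplier $Z\succeq0$, because $\mathcal B$ vanishes on the manifold and $\langle Z,\mathcal A(x)\rangle$ attains its maximum $0$ at that point. For almost every $d$, the function $d^Tx$ is a Morse function on each of the manifolds [13, Chapter 1, §7]. It then has countably many critical points. □

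## 4 Fast Local Convergence to Nonstationary Points

Lemma 3 leaves open the method for which one expects the best behavior, with exact Hessians, exact subproblem solutions and unit steps. We study it near a point $\bar z=(\bar X,\bar X^{-1})$ under two hypotheses.

- **(H1)** Near $\bar z$, the function $\varphi$ is of class $C^2$ and the infimum defining it is attained.
- **(H2)** $\nabla g(\bar X)=0$ and $\nabla^2g(\bar X)\succ0$.

Any convex quadratic can serve as $\varphi$ in (H1), since its epigraph is given by an LMI. Both hypotheses hold, for instance, for $\varphi(z)=\|X-\bar X\|^2$.

Let $L(z,\Lambda)=\varphi(z)+\langle\Lambda,\mathcal B(z)\rangle$. The kernel of $\mathcal B'(\bar z)$ is the tangent space of the manifold $XY=I$. By (H2), there is a multiplier $\bar\Lambda$ with $\nabla L(\bar z,\bar\Lambda)=0$, and $\nabla^2_{zz}L(\bar z,\bar\Lambda)$ is positive definite on that kernel. We fix any such $\bar\Lambda$.

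Adding a large multiple of $\mathcal B'(\bar z)^*\mathcal B'(\bar z)$ makes this Hessian positive definite, a property which persists nearby. So there are $r,\beta>0$ such that

$$\nabla^2_{zz}L(z,\Lambda)\succeq\beta I\ \text{ on }\ker\mathcal B'(z')\quad\text{if }\ \|z-\bar z\|,\ \|z'-\bar z\|,\ \|\Lambda-\bar\Lambda\|\le r. \tag{6}$$

We take $r$ so small that (H1) holds on a neighborhood of the closed $r$-ball about $\bar z$, and that $X$ is invertible with $\nabla^2g(X)\succ0$ for $\|X-\bar X\|\le r$.

As in [8], we allow a penalty $\frac c2\|\mathcal B\|^2$ in the objective, with $c\ge0$ fixed. After minimization over $\xi$, the tangent problem at $(z,\Lambda)$ is

$$(T)\qquad\text{minimize }\ \varphi(z+\Delta z)+\langle\Lambda+c\,\mathcal B(z),\Delta X\Delta Y\rangle\quad\text{subject to (1)}.$$

We have dropped the term $\frac c2\|\mathcal B(z)+\mathcal B'(z)\Delta z\|^2$, which vanishes with its gradient on the solutions of (1). *Newton's method* passes to a stationary point $z^+=z+\Delta z$ of $(T)$ with $\|z^+-\bar z\|<r$, and to its multiplier $\Lambda^+$.

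Consider a flat $F$ with algebra $\mathfrak a$, and let $\Pi$ be the orthogonal projection onto $\mathfrak a$. By (3), $L(z,\Lambda)=L(z,\Pi\Lambda)$ for $z\in F$. On the space $\mathcal W=F\times\mathfrak a$, with points $w=(z,\lambda)$, define

$$\kappa(w)=\langle\lambda,XY\rangle,\qquad q=\nabla\kappa,\qquad G=\nabla(L|_{\mathcal W}),\qquad\sigma(w)=(z,\lambda+c\,\mathcal B(z)).$$

All gradients here are taken in $\mathcal W$, and $q$ is homogeneous of degree two. Finally, let $B_\delta$ be the set where $\|z-\bar z\|<\delta$ and $\|\Lambda-\bar\Lambda\|<\delta$.

**Lemma 5.** *Assume (H1) and (H2). There is $\delta>0$ with the following property. If $F$ is the flat of a cyclic pair within distance $\delta$ of $\bar z$, there are an open ball $\mathcal V\subset\mathcal W$, centered at a zero $\hat w$ of $G$, and a $C^1$ map $\mathcal N:\mathcal V\to\mathcal V$ such that:*

1. *$(z,\Pi\Lambda)\in\mathcal V$ whenever $(z,\Lambda)\in B_\delta$ and $z\in F$.*
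2. *Every orbit of $\mathcal N$ converges quadratically to $\hat w$.*
3. *If $w=(z,\Pi\Lambda)\in\mathcal V$ and $z$ is cyclic, the Newton step exists and is unique. It is a strict local minimizer of $(T)$, and $(z^+,\Pi\Lambda^+)=\mathcal N(w)$.*
4. *Preimages of null sets under $\mathcal N$ are null.*

**Proof.** All constants below are independent of $F$.

1) Let $\mathcal U\subset\mathcal W$ be the set where $\|z-\bar z\|<r$ and $\|\lambda-\Pi\bar\Lambda\|<r$. On $\mathcal U$,

$$G'(w)=\begin{pmatrix}H&B^*\\B&0\end{pmatrix},\qquad B=\mathcal B'(z)|_F:F\to\mathfrak a.$$

The map $B$ has the uniformly bounded right inverse $C\mapsto(0,X^{-1}C)$. The block $H$ is the compression to $F$ of $\nabla^2_{zz}L(z,\bar\Lambda+\lambda-\Pi\bar\Lambda)$. It is bounded, and $H\succeq\beta I$ on $\ker B$ by (6). These facts give a uniform bound for $G'(w)^{-1}$. Moreover $G'$, as a compression of $\nabla^2L$, has a uniform modulus of continuity.

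If $(z,\Lambda)\in B_\delta$ and $z\in F$, then

$$\|G(z,\Pi\Lambda)\|\le\|\nabla L(z,\Lambda)\|=O(\delta).$$

The inverse function theorem provides a zero $\hat w$ of $G$ within $O(\delta)$ of one such point, and hence of all of them. Let $\mathcal V$ be the ball of radius $\varepsilon$ about $\hat w$. We choose first $\varepsilon$ and then $\delta$ small. Then 1 holds, and $\overline{\mathcal V}$ and $\sigma(\mathcal V)$ lie in $\mathcal U$. Note that $\sigma(\hat w)=\hat w$, because the second component of $G$ is $\mathcal B(z)$.

2) For $w\in\mathcal V$ consider the equation

$$G(w^+)=q\big(w^+-\sigma(w)\big). \tag{7}$$

For small $\varepsilon$, the map

$$w^+\mapsto w^+-G'(\hat w)^{-1}\big[G(w^+)-q(w^+-\sigma(w))\big]$$

has Lipschitz constant at most $1/2$ on $\overline{\mathcal V}$. It moves $\hat w$ by $O(\|w-\hat w\|^2)$. Hence (7) has a unique solution $w^+=\mathcal N(w)\in\mathcal V$, which is $C^1$ in $w$ and satisfies $\|\mathcal N(w)-\hat w\|=O(\|w-\hat w\|^2)$. This proves 2.

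3) We have $\mathcal B(z)+\mathcal B'(z)\Delta z=\mathcal B(z^+)-\Delta X\Delta Y$. Therefore the Lagrangian of $(T)$, restricted to $z^+\in F$ and multipliers $\lambda^+\in\mathfrak a$, equals

$$L(w^+)-\kappa\big(w^+-\sigma(w)\big).$$

Thus (7) is the optimality system of $(T)$ restricted to $F$.

If $z$ is cyclic, the whole feasible set of $(T)$ lies in $F$, by Lemma 1 and Theorem 2. By (6), the objective is strongly convex on the part of this set where $\|z^+-\bar z\|<r$. So the first component of $\mathcal N(w)$ is the only stationary point there, and it is a strict minimizer. Its multiplier $\Lambda^+$ exists and is unique because $\mathcal B'(z)$ is onto. Since $B$ is onto as well, $\Pi\Lambda^+=\lambda^+$. This proves 3.

4) Put $\Delta(w)=\mathcal N(w)-\sigma(w)$. Differentiating (7) gives

$$\big[G'(\mathcal N(w))-q'(\Delta(w))\big]\,\mathcal N'(w)=-q'(\Delta(w))\,\sigma'(w). \tag{8}$$

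Hence $\|\mathcal N'\|=O(\varepsilon)$. Since $\sigma'$ has a bounded inverse, $\Delta$ is a local diffeomorphism for small $\varepsilon$. Equation (8) also shows that $\mathcal N'(w)$ is invertible whenever $q'(\Delta(w))$ is. It remains to prove that the polynomial $\det q'$ is not identically zero, for then $\mathcal N$ is a local diffeomorphism off a null set.

Write $F=F(z_0)$ and $\mathfrak a=\mathbb R[M_0]$. Let $\tau(C)$ be the coefficient of $M_0^{m-1}$ when $C\in\mathfrak a$ is expanded in the basis $I,\dots,M_0^{m-1}$. In this basis, the matrix $\mathcal T$ of the form $\tau(CC')$ has ones on the antidiagonal and zeros above it, so it is invertible. We may therefore use linear coordinates $(A_1,A_2,A_3)\in\mathfrak a^3$ on $\mathcal W$, defined by

$$X=A_1X_0,\qquad Y=X_0^{-1}A_2,\qquad\langle\lambda,C\rangle=\tau(CA_3)\quad(C\in\mathfrak a).$$

Then $\kappa=\tau(A_1A_2A_3)$. Its Hessian at $(I,I,I)$ is

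$$\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}\otimes\mathcal T,$$

which is invertible. □

**Lemma 6.** *For each flat $F$ as in Lemma 5, almost every start in $B_\delta\cap(F\times\mathbb R^{m\times m})$ produces an infinite cyclic Newton run. So does almost every start in $B_\delta$.*

**Proof.** The polynomial $\chi$ is not identically zero on $F$. By Lemma 5, the points of $\mathcal V$ whose orbit under $\mathcal N$ meets the set $\chi=0$ form a null set. Along every other orbit, Newton's method follows $\mathcal N$. Since $(z,\Lambda)\mapsto(z,\Pi\Lambda)$ is a linear surjection onto $\mathcal W$, the first claim follows.

At a cyclic pair, the Newton step of Lemma 5 depends continuously on $(z,\Lambda)\in\mathbb S^2\times\mathbb R^{m\times m}$, by the implicit function theorem. The starts for which $z_0,\dots,z_k$ are cyclic therefore form an open set, and the exceptional starts form a Borel set.

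Fix a cyclic $z_*$. For small $u\in F(z_*)^\perp$ write $z_*+u=(X_u,Y_u)$ and $M_u=X_uY_u$. Consider the map

$$(u,p_1,p_2)\mapsto\big(p_1(M_u)X_u,\ Y_up_2(M_u)\big),$$

where $p_1,p_2$ are polynomials of degree less than $m$. For fixed $u$ it is a linear isomorphism onto $F(z_*+u)$, and it sends $(u,1,1)$ to $z_*+u$. Its derivative at $(0,1,1)$ is thus invertible, and it defines a chart around $z_*$.

In the coordinates $(u,p_1,p_2,\Lambda)$, the exceptional set is null on each slice $u=\text{const}$, by the first claim. Fubini's theorem and a countable cover by such charts finish the proof. □

**Theorem 7.** *Assume (H1) and (H2). For almost every $(z_0,\Lambda_0)\in B_\delta$, Newton's method is well defined and has the following properties.*

1. *The sequence $(z_k,\Pi\Lambda_k)$ converges quadratically, where $\Pi$ projects onto $\mathfrak a(z_0)$. The limit of $z_k$ is $(\hat X,\hat X^{-1})$, where $\hat X$ is the minimizer of $g$ on $V(z_0)\cap\{\|X-\bar X\|<r\}$.*
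2. *The Kuhn–Tucker residual $\min_\Lambda\|\nabla L(z_k,\Lambda)\|$ tends to zero R-quadratically.*
3. *The limit is not stationary: $\nabla g(\hat X)\ne0$ and $g(\hat X)>g(\bar X)$. The sequence $\Lambda_k$ is unbounded.*

**Proof.** By Lemmas 5 and 6, almost every run is cyclic and $w_k=(z_k,\Pi\Lambda_k)$ converges quadratically to $\hat w=(\hat z,\hat\lambda)$. The equation $G(\hat w)=0$ says that $\mathcal B(\hat z)=0$ and $\nabla_zL(\hat w)\perp F(z_0)$.

For $H\in V(z_0)$, the curve $(\hat X+tH,(\hat X+tH)^{-1})$ lies in $F(z_0)$, and $L(\cdot,\hat\lambda)$ equals $g(\hat X+tH)$ along it. Hence

$$\nabla g(\hat X)\perp V(z_0). \tag{9}$$

Since $g$ is strictly convex on the $r$-ball, this proves 1.

The number $\min_\Lambda\|\nabla_zL(z_k,\Lambda)\|$ is the length of the projection of $\nabla_zL(z_k,\Lambda_k)$ onto $\ker\mathcal B'(z_k)$. This kernel lies in $F(z_0)$. The residual in 2 is therefore at most $\|G(w_k)\|=O(\|w_k-\hat w\|)$.

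Theorem 4 with $\Sigma=\{\bar X\}$ gives $\hat X\ne\bar X$ for almost every start. Strict convexity then yields $\nabla g(\hat X)\neq0$ and $g(\hat X)>g(\bar X)$. If $\Lambda_k$ were bounded, the optimality conditions of $(T)$ and $\Delta z_k\to0$ would give $\nabla_zL(\hat z,\Lambda)=0$ at a cluster point $\Lambda$. This would force $\nabla g(\hat X)=0$. □

We next determine which limits occur. Since $\hat X\in V(z_0)$, condition (9) always implies $\langle\nabla g(\hat X),\hat X\rangle=0$. For the signatures arising in control, it implies nothing more.

**Lemma 8.** *Let $X\in\mathbb S$ be definite or of balanced signature, and let $P\in\mathbb S$ satisfy $\langle P,X\rangle=0$. There is a nonderogatory $M$ such that $MX$ is symmetric and $P\perp\mathbb R[M]X$.*

**Proof.** Every real symmetric matrix is orthogonally similar to one with constant diagonal [16].

If $X$ is definite, write $X=\pm TT^T$. After multiplying $T$ on the right by an orthogonal matrix, the traceless matrix $T^TPT$ has zero diagonal. Take $M=T\operatorname{diag}(1,\dots,m)T^{-1}$.

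In the balanced case, write $X=T_+T_+^T-T_-T_-^T$, where $T_\pm$ have $m/2$ columns. The matrices $T_\pm^TPT_\pm$ have equal traces, so we may arrange that they have the same constant diagonal. Interlacing the columns of $T_-$ and $T_+$ gives

$$X=T\operatorname{diag}(J_2,\dots,J_2)T^T,\qquad J_2=\operatorname{diag}(-1,1),$$

where each $2\times2$ diagonal block $P_j$ of $T^TPT$ is orthogonal to $J_2$.

Choose a symmetric $S_j\perp P_j$ which is not a multiple of $J_2$. Choose scalars $t_j$ so that the matrices $M_j=S_jJ_2+t_jI$ have disjoint spectra. Each $M_j$ is nonscalar, so $M=T\operatorname{diag}(M_j)T^{-1}$ is nonderogatory. For every polynomial $p$, the block $p(M_j)J_2$ lies in the span of $J_2$ and $S_j$. Hence $p(M)X$ is symmetric and orthogonal to $P$. □

**Theorem 9.** *Assume (H1) and (H2), with $\bar X$ definite or of balanced signature. In a neighborhood of $\bar X$, the limits of $X_k$ along the infinite cyclic Newton runs from $B_\delta$ are exactly the points of the $C^1$ hypersurface*

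$$\{X:\ \langle\nabla g(X),X\rangle=0\}.$$

**Proof.** The defining function has gradient $\nabla^2g(\bar X)\bar X\ne0$ at $\bar X$, so the set is a hypersurface near $\bar X$. The proof of (9) applies to every infinite cyclic run from $B_\delta$, so the set contains all the limits.

Conversely, let $\hat X$ be a point of the hypersurface close to $\bar X$. Apply Lemma 8 to $\hat X$ and $P=\nabla g(\hat X)$. For small $t\neq0$, the pair $z=(\hat X,\hat X^{-1}(I+tM))$ is symmetric, cyclic and within $\delta$ of $\bar z$. It has $V(z)=\mathbb R[M]\hat X$, so $\hat X$ is the only point of $V(z)$ in the $r$-ball where $\nabla g\perp V(z)$. By Lemma 6 there are infinite cyclic runs from $B_\delta$ in $F(z)$. By (9), their limit is $\hat X$. □

Thus the only optimality which the limit is sure to possess is with respect to the rescaling $(X,Y)\mapsto(tX,t^{-1}Y)$.

## 5 A Symmetrization Suited for Robust Control

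For $X\succ0$ the redundancy is removed by writing $XY+YX=2I$, following Alizadeh, Haeberly and Overton [1]. We first show that no linear recombination which shortens the system works for all matrices of balanced signature.

**Lemma 10.** *Let $m$ be even, and let $\pi$ be a linear map on $\mathbb R^{m\times m}$ with nontrivial kernel. There is $X\in\mathbb S$ of balanced signature such that $\pi\circ\mathcal B'(X,X^{-1})$ has rank less than $N$.*

**Proof.** The range of $\mathcal B'(X,X^{-1})$ is the $N$-dimensional space $\mathbb SX^{-1}$. Given $0\ne W\in\ker\pi$, it suffices to find a balanced $X$ for which $WX$ is symmetric.

Write $W=T\operatorname{diag}(W_j)T^{-1}$ in real Jordan form. Let $P_j$ be the matrix of the size of $W_j$ with ones on the antidiagonal and zeros elsewhere. Then $W_jP_j$ is symmetric, so $X=T\operatorname{diag}(\pm P_j)T^T$ makes $WX$ symmetric for every choice of signs. Blocks $P_j$ of even size are balanced, and those of odd size have one extra positive eigenvalue. The number of odd blocks is even, so the signs can be chosen to balance $X$. □

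The scalings (2) satisfy more than a signature condition, however, because their diagonal blocks have known signs. Let $\mathcal K$ be the open convex cone of matrices $X$ with $Q\prec0\prec R$, and put

$$J=\begin{pmatrix}-I&0\\0&I\end{pmatrix},\qquad\mathcal B_J(X,Y)=JXY+YXJ-2J\in\mathbb S.$$

**Theorem 11.** *Let $X\in\mathcal K$, and let $\mu>0$ be the least eigenvalue of $\operatorname{diag}(-Q,R)$.*

1. *For all $Y\in\mathbb S$, $\|\mathcal B_J(X,Y)\|\ge2\mu\|Y-X^{-1}\|$, and $\mathcal B_J(X,Y)=0$ if and only if $XY=I$.*
2. *The map $(X,Y)\mapsto(X,\mathcal B_J(X,Y))$ is a diffeomorphism of $\mathcal K\times\mathbb S$ onto itself. In particular $\mathcal B_J'$ is onto at every point of this set.*
3. *If (H1) and (H2) hold with $\bar X\in\mathcal K$, then Newton's method with $\mathcal B_J$ in place of $\mathcal B$ converges quadratically to $\bar z$ and its unique multiplier from every nearby primal-dual start.*

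**Proof.** Define $\mathcal L_X(Z)=JXZ+ZXJ$ on $\mathbb S$. Then $\mathcal B_J(X,Y)=\mathcal L_X(Y-X^{-1})$. Since $JX+XJ=2\operatorname{diag}(-Q,R)$,

$$\langle Z,\mathcal L_X(Z)\rangle=\operatorname{tr}\big(Z(JX+XJ)Z\big)\ge2\mu\|Z\|^2.$$

So $\mathcal L_X$ is invertible, with an inverse which is smooth in $X$ and has norm at most $1/(2\mu)$. This gives 1 and 2.

By 2 and (H2), the multiplier at $\bar z$ is unique and the primal-dual Hessian of the new Lagrangian is nonsingular. Steps 2 and 3 of the proof of Lemma 5 now apply on the whole space $\mathbb S^2\times\mathbb S$, with $\kappa=\langle\lambda,JXY+YXJ\rangle$ and with the solution as $\hat w$. No flat or cyclicity condition is involved. □

**Remark.** Regularity can also be restored by writing $Y-X^{-1}=0$, or by treating one of the two matrices as a nonsymmetric variable. The constraint $\mathcal B_J=0$ has the advantage that it remains bilinear and needs no new variables. □

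## 6 Existing Results and Comparison

It is well known in interior point theory that the linearization of a product of symmetric matrices makes the Newton system overdetermined. The standard responses are symmetrization [1] and least squares [18]. It is also classical that Newton iterations for matrix functions stay in a commutative algebra when started there [15]. In Theorem 2 no commutativity is assumed of the data, and the step is chosen by an arbitrary objective. The algebra is created by the infeasibility of the initial guess.

The failures studied by Wächter and Biegler [21] and by Byrd, Marazzi and Nocedal [5] occur when shortened Newton steps stall away from a solution. Closer to ours is an example of Fletcher, Leyffer, Ralph and Scholtes [11], in which SQP applied to a complementarity constraint converges to a nonstationary point. Theorem 7 holds on a smooth constraint manifold, for every objective satisfying (H1) and (H2), and from almost every point of a full neighborhood of the solution. In this generic character it resembles the failure of coordinate descent described by Helton and Merino [14], which SSDP was designed to avoid.

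Attraction to critical multipliers [17] and convexification of the Hessian [7] slow down convergence to the correct point. Andreani, Martínez and Santos [3] show that Newton's method may approach a minimizer without passing the Kuhn–Tucker test. Here the rate is quadratic and the test is passed, but the point is wrong. In particular, the fact that SSDP generates approximate Kuhn–Tucker sequences [2] says little about $(D)$. In the setting of Theorem 9, the residual tends to zero at every point of a hypersurface.

Under (H1) and (H2), the program $\min\{\varphi(z):\mathcal B(z)=0\}$ satisfies second order sufficiency. This alone gives local convergence of stabilized SQP [9] and of the augmented Lagrangian method [10]. Neither method enforces (1), so neither is subject to Theorem 2.

## 7 A Test Example

In control applications $\varphi$ is usually nonsmooth at the solution. The following example shows that false convergence with exact unit steps occurs there too.

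A measured signal $\omega$ enters the output $e=\theta\omega+u$ through an uncertain gain $|\theta|\le1$. The controller $u=K\omega$ has worst-case gain $1+|K|$, so $K=0$ is optimal. We eliminate $K$ as in [8, Theorem 2 and Lemma 3] and pass to nonstrict inequalities. With scalar blocks in (2), this gives

$$
(E)\qquad\begin{array}{ll}\text{minimize}&\gamma\\ \text{subject to}&\begin{pmatrix}Q&1\\1&-\gamma\end{pmatrix}\preceq0,\quad\begin{pmatrix}-\tilde R&1\\1&-\gamma\end{pmatrix}\preceq0,\\[2mm] &\tilde Q\le0\le R,\quad Q\pm2S+R\ge0,\quad XY=I.\end{array}
$$

At a feasible point write

$$Q\theta^2+2S\theta+R=t\big(h^2-(\theta-a)^2\big),\qquad t,h>0.$$

The scaling then covers the parameter interval $[a-h,a+h]$. We have $Q=-t$ and $\tilde R=1/(th^2)$, so the constraints become

$$\gamma-1/t\ge0,\qquad\gamma-th^2\ge0,\qquad t\big(h^2-(1\pm a)^2\big)\ge0. \tag{10}$$

They imply $\gamma\ge h\ge1+|a|$.

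For $a\ge0$, let $x^a$ be the feasible point with center $a$ and $\gamma=h=1/t=1+a$. The unique solution of $(E)$ is $x^0$, and $x^a\to x^0$ as $a\to0$. The point $x^a$ is the optimal design for the wrong interval $[-1,1+2a]$. Its controller $K=-a$ has true worst-case gain $1+a$.

**Theorem 12.** *Fix $C>0$. Apply SSDP to $(E)$ with unit steps and models $\Delta\gamma+\frac12\Delta x^TH_k\Delta x$, where the matrices $0\preceq H_k\preceq CI$ are arbitrary.*

1. *For every $a>0$, every neighborhood of $x^a$ contains a nonempty open set of starts, strictly satisfying the LMIs, from which the iterates converge quadratically to a feasible nonstationary point of that neighborhood. Neither the set nor the iterates depend on the $H_k$.*
2. *If $XY=I$ is replaced by $\mathcal B_J=0$, the iterates converge quadratically to $x^0$ from every nearby start.*

**Proof.** 1) Since $m=2$, every plane $V\subset\mathbb S$ containing an invertible matrix $W$ determines a flat $F_V=V\times W^{-1}VW^{-1}$. Take the plane $V_a=\{S=-aQ\}$, on which the center $a$ is fixed. On the part of $F_{V_a}\times\mathbb R$ where $XY=I$, use the local coordinates $(\gamma,t,h)$. Three constraints of (10) are active at $x^a$, with gradients

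$$(1,h^2,0),\qquad(1,-h^2,-2),\qquad(0,0,2).$$

These are independent, and half their sum is $\nabla\gamma$. By the implicit function theorem, each plane $V$ near $V_a$ has a feasible point $\hat x$ near $x^a$ where the same constraints are active, again with independent gradients and positive multipliers. This point is $x^{\hat a}$ for some $\hat a$ near $a$. It is not stationary for $(E)$, since $\gamma=1+a$ along the feasible curve $a\mapsto x^a$.

2) Let $x\in F_V\times\mathbb R$ be near $\hat x$. Within the flat, (1) consists of two scalar equations, which we may write as $\mathcal B(z^+)=\Delta X\Delta Y$. We add the three equations

$$\gamma^+=-1/Q^+=1/\tilde R^+,\qquad Q^+-2S^++R^+=0. \tag{11}$$

By the implicit function theorem, these five equations have a unique solution $x^+\in F_V\times\mathbb R$ near $\hat x$. It satisfies $\|x^+-\hat x\|=O(\|x-\hat x\|^2)$.

The gradient of the model at $x^+$ is $\nabla\gamma+O(C\|\Delta x\|)$, so the three multipliers remain positive. Hence $x^+$ is the unique solution of the convex tangent problem restricted to the flat. If $z$ is cyclic, $x^+$ is the SSDP iterate, by Lemma 1. All estimates are uniform for $V$ near $V_a$.

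3) It remains to keep the run cyclic. By (11), the iterates with $k\ge1$ have the form

$$X_k=s_k\hat X,\qquad Y_k=s_k\hat X^{-1}+E_k,$$

where the $(2,2)$ entry of $E_k$ is zero. Near $\hat x$, such a pair is cyclic if and only if $E_k\ne0$. Equation (1) becomes $s_kY_{k+1}+s_{k+1}Y_k=\hat X^{-1}+s_kY_k$. Comparing first the $(2,2)$ entries and then the remainders, we find

$$s_{k+1}-1=\frac{(s_k-1)^2}{2s_k},\qquad E_{k+1}=\frac{s_k^2-1}{2s_k^2}\,E_k. \tag{12}$$

So the conditions $s_1\ne1$ and $E_1\ne0$ persist for all $k$.

Consider the starts near $x^a$ with $z_0$ cyclic, $V(z_0)$ near $V_a$, $s_1\ne1$ and $E_1\ne0$. They form an open set. By (12), it contains the points of $F_{V_a}\times\mathbb R$ near $x^a$ which satisfy (11) with $s_0\ne1$ and $E_0\ne0$. Such points exist, since $E_0$ may range over a line, and they satisfy the LMIs. The LMIs are strictly feasible, so their strict solutions are dense among their solutions. The open set therefore contains strict solutions, which proves statement 1.

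4) With $\mathcal B_J$ the equality constraint is regular, by Theorem 11. At $x^0$ all four constraints (10) are active. Their gradients in $(\gamma,t,h,a)$ are

$$(1,1,0,0),\qquad(1,-1,-2,0),\qquad(0,0,2,\mp2).$$

They are independent and combine to $\nabla\gamma$ with weights $\frac12,\frac12,\frac14,\frac14$. The argument of step 2, now in the whole space, gives statement 2. □

## 8 Concluding Remarks

Linearizing all $m^2$ entries of $XY=I$ conserves the algebra generated by $XY$ along every cyclic run. Such a run can optimize over only $m$ of the $m(m+1)/2$ degrees of freedom of the scaling, and the initial guess selects which ones. Under (H1) and (H2), feasibility, step size and the least squares residual all suggest success, while the multipliers are unbounded. For the scalings (2), the equivalent constraint $JXY+YXJ=2J$ removes the obstruction.

Our results have three limitations. Exact unit steps at a nonsmooth solution are treated only in the example of Section 7. Restarts from a feasible pair, and rounding errors comparable to $\|XY-I\|$, can change the flat and are not covered. Finally, we have analyzed the method as formulated in [8] with symmetric scalings, and we make no claim about the computations reported there.
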